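\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{times}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Net}{\mathbf{Net}}
\newcommand{\Sto}{\mathbf{Sto}}

\begin{document}

\title{Logarithmic Competitiveness of Dynamic Replication with Writes, Storage Costs and Availability Requirements in Metric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the online replication of a data object among $n$ servers that charge different, fixed rates for storage. Transfer costs form an arbitrary metric. A read is served by the nearest copy, a write updates all copies along a Steiner tree, and the set of copies must always meet a given monotone availability requirement, such as having at least $k$ members. We give a deterministic $O(\log n)$-competitive algorithm. This ratio is independent of the prices, the object size and the requirement, and it matches the known lower bound for file allocation without storage costs. More precisely, the algorithm pays at most $O(\kappa)$ times the network cost plus $O(1)$ times the storage cost of any offline strategy, up to an additive term that vanishes if there is one initial copy. Here $\kappa\le\lceil\log_2 n\rceil$ is a geometric parameter of the metric, which equals $1$ for uniform and hierarchical networks. We also prove that on every metric, a deterministic algorithm with a constant factor on storage cost needs a factor $\Omega(\kappa)$ on network cost, already for reads and equal storage rates.
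\end{abstract}

\section{Introduction}

A copy of a data object makes nearby reads cheap, but it is billed for as long as it is kept. When sites charge different rates, an online algorithm must also decide where the object should wait between requests. Zuo, Tang, Lee and Cai \cite{ZTLC} recently studied this problem for read requests in a network where all transfers cost the same. Their algorithm is $\max\{2,\min\{\gamma,3\}\}$-competitive, where $\gamma$ is the ratio between the highest and lowest storage rates. In their model, therefore, unequal rates do only bounded harm. They identify the need to keep at least one copy as a main difficulty.

This paper asks whether storage costs remain harmless in a general data management system. Such a system differs from the model of \cite{ZTLC} in three ways. Transfer costs depend on the endpoints. The object is also written, and each write must reach every copy. Finally, durability may call for several copies, perhaps in different regions. These features interact. For example, in the model of \cite{ZTLC} one can afford a permanent copy at the cheapest server, whereas under frequent writes that copy alone can cost arbitrarily more than the optimum. We show that nevertheless, for metric transfer costs, the best worst-case ratio is $\Theta(\log n)$, just as when storage is free and one copy suffices.

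\medskip
\noindent\textbf{Related work.}
Two lines of research each cover part of the problem. The first is \emph{file allocation}, which has reads and writes but no storage cost. Bartal, Fiat and Rabani \cite{BFR} gave a randomized $O(\log n)$-competitive algorithm and derived a matching lower bound from online Steiner tree \cite{IW}. Awerbuch, Bartal and Fiat \cite{ABF} achieved $O(\log n)$ deterministically.

The second line has storage costs but no writes. For equal storage rates, Charikar, Halperin and Motwani \cite{CHM} obtained logarithmic upper bounds and an $\Omega(\sqrt{\log n})$ lower bound on the line, which Kantor and Kutten \cite{KK} matched. Also for equal rates, Bar-Yehuda \emph{et al.} \cite{BKKR} gave an $O(\log\delta)$-competitive algorithm for general networks, where $\delta$ is the normalized diameter. For uniform transfer costs, the ratio $2$ is achieved in \cite{ZTL} for equal rates, and a ratio of at most $3$ in \cite{ZTLC} for arbitrary rates.

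Models with both writes and storage costs have been studied as well. Krick, R\"acke and Westermann \cite{KRW} approximated the best static placement for known request frequencies. Mansouri, Toosi and Buyya \cite{MTB} gave online algorithms for a cloud model, with ratios that depend on the spread of the prices. On the systems side, SkyStore \cite{Sky} formulates the requirement of keeping at least $k$ copies and explores $k=1$. We know of no earlier ratio polylogarithmic in $n$ for unequal storage rates in general metrics, even without writes.

We prove the following results. They use a parameter $\kappa$ of the metric, defined in Section~\ref{sec:def}.
\begin{enumerate}
\item On every metric, a deterministic algorithm that pays at most $\alpha$ times the offline network cost plus $\beta$ times the offline storage cost has $\alpha\beta=\Omega(\kappa)$. This holds already for reads and equal storage rates (Section~\ref{sec:lower}).
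\item For every metric, all fixed positive storage rates and every monotone availability requirement, one deterministic algorithm achieves $\alpha=O(\kappa)$ and $\beta=O(1)$ on all sequences of reads and writes (Section~\ref{sec:alg}). This is our main result. The competitive ratio is thus $O(\min\{\log n,1+\log\delta\})$, which recovers the bounds of \cite{ABF} and \cite{BKKR} quoted above. It is $O(1)$ on hierarchical networks.
\item It follows that a class of metrics admits a constant deterministic ratio, over all choices of the other parameters, if and only if $\kappa$ is bounded on the class (Section~\ref{sec:tight}).
\end{enumerate}

Several ingredients have precedents. Phases delimited by writes, and replication triggered by counting nearby reads, come from \cite{ABF}; a related use of witnesses appears in \cite{Umboh}. Letting the tolerated distance to a copy grow with idle time is an idea of \cite{CHM,BKKR}. The inequality defining $\kappa$ comes from the theory of snowflake metrics \cite{TW}. The main new step is to charge the offline storage cost only a constant number of times over all distance scales together, although a single offline copy may serve requests at many scales.

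\section{Problem Definition}
\label{sec:def}

Let $V$ be a set of $n\ge2$ servers. Server $v$ has a storage rate $\mu(v)>0$, and $\mu(S)=\sum_{v\in S}\mu(v)$. Sending one unit of data between $u$ and $v$ costs $d(u,v)$, where $d$ is a metric and in particular symmetric. Let $\delta$ be the ratio between the largest and smallest nonzero distances. We write $B(v,x)=\{u:d(u,v)\le x\}$ and $d(v,S)=\min_{u\in S}d(v,u)$. For $U\subseteq V$, let $\St(U)$ be the minimum length of a tree on servers that contains $U$.

The object has an integer size $D\ge1$, and each request concerns one unit of it. An \emph{availability requirement} is a nonempty family $\mathcal A$ of nonempty subsets of $V$ that is closed under taking supersets. Examples are the sets with at least $k$ servers and the sets that meet at least two regions. The set $S$ of servers holding copies must belong to $\mathcal A$ at all times. Initially it is a given set $S_0\in\mathcal A$.

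Requests arise at times $0<t_1<\dots<t_m$. A \emph{strategy} may copy the object or delete copies at any time, with finitely many operations in each bounded interval. Its costs are as follows.
\begin{itemize}
\item A read at $v$ costs $d(v,S)$, and a write at $v$ costs $\St(S\cup\{v\})$.
\item Copying the object from $u\in S$ to $v$ costs $D\cdot d(u,v)$. Deletion is free.
\item Storage costs $\mu(S)$ per time unit.
\end{itemize}
Operations are instantaneous, and several may be performed in sequence at one instant. Costs are counted until the last request is served. For a strategy $Y$, let $\Sto(Y)$ be its storage cost, and let its \emph{network cost} $\Net(Y)$ be the sum of its other costs.

An online algorithm knows $d,\mu,D,\mathcal A$ and the current time. It learns of a request when it arises and serves it before reacting. It is \emph{$c$-competitive} if its cost is at most $c$ times the cost of any strategy, plus a constant independent of the requests.

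The model of \cite{ZTLC} has $D=1$, no writes, a uniform metric and $\mathcal A=2^V\setminus\{\emptyset\}$. There, the transfer that serves a read may leave a copy for free. This can only help an online algorithm. It does not help an offline strategy, which can copy just before the read. Hence our upper bound applies under that convention too.

We define the \emph{straightness} $\kappa$ of the metric as the least integer $k\ge1$ such that, with $p=1+1/k$, every walk $v_0,\dots,v_q$ in $V$ satisfies
\begin{equation}
\label{eq:kappa}
d(v_0,v_q)\le 4\Big(\sum_{i=1}^q d(v_{i-1},v_i)^p\Big)^{1/p}.
\end{equation}
Informally, $\kappa$ is large if some distance can be crossed in very small steps with little detour. For $n$ equally spaced servers on a line, $\kappa=\Theta(\log n)$. We call a network \emph{hierarchical} if $d$ is an ultrametric, that is, $d(u,v)\le\max\{d(u,h),d(h,v)\}$ for all $u,v,h$. Uniform networks are hierarchical.

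\begin{Proposition}
\label{prop:kappa}
We have $\kappa\le\lceil\log_2 n\rceil$ and $\kappa\le\max\{1,\lceil\log_2\delta\rceil\}$. Hierarchical networks have $\kappa=1$.
\end{Proposition}
\begin{proof}
It suffices to check (\ref{eq:kappa}) for walks without repeated servers. Let $d_1,\dots,d_q$ be the step lengths and $x=d(v_0,v_q)$. H\"older's inequality gives $x\le\sum_i d_i\le n^{1/(k+1)}(\sum_i d_i^p)^{1/p}$, which proves the first bound. Since $d_i\ge x/\delta$, we have $\sum_i d_i^p\ge\delta^{-1/k}x^p$, which proves the second. In an ultrametric, some $d_i$ is at least $x$.
\end{proof}

\section{A Lower Bound on Competitiveness}
\label{sec:lower}

We first show that a metric of large straightness contains a set that resembles a line over many scales. This is a finite, quantitative form of the dichotomy between snowflake and line-fitting spaces, which is due to Laakso and appears in \cite{TW}.

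\begin{Proposition}
\label{prop:line}
Let $k=\kappa-1\ge1$. After scaling all distances by a common factor, there is a set $P\subseteq V$ such that $P$ lies on a path of length at most $4$, and for every $x\ge2^{-k}$, at least $1/(8x)$ balls of radius $x$ are needed to cover $P$.
\end{Proposition}
\begin{proof}
Put $p=1+1/k$ and $\epsilon=2^{-k}$. Among the nontrivial walks without repeated servers, choose $v_0,\dots,v_q$, with step lengths $d_i$, that maximizes $M=d(v_0,v_q)/(\sum_i d_i^p)^{1/p}$. Since $k<\kappa$, we have $M>4$. Scale the distances so that $d(v_0,v_q)=1$, and give step $i$ the mass $m_i=(Md_i)^p$. The masses sum to $1$.

By maximality, the endpoints of a subwalk of mass $b$ are at distance at most $b^{1/p}$. Moreover $b^{1/p}\le2\max\{b,\epsilon\}$, because $b^{-1/(k+1)}\le2$ for $b\ge\epsilon$. For a single step, $d_i=m_i^{1/p}/M<\max\{m_i,\epsilon\}/2$. Thus the steps of length at least $\epsilon$ have total length less than $1/2$.

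Divide $[0,1)$ into $2^k$ half-open cells of length $\epsilon$, and place each $v_i$ at position $d(v_0,v_i)$. The walk goes from position $0$ to position $1$, so every empty cell is jumped over by a step of length at least $\epsilon$. Hence fewer than half of the cells are empty. Let $P$ contain one server from each nonempty cell.

Joining the members of $P$ in the order of the walk uses fewer than $2^k$ links, of total length at most $2+2\epsilon\cdot2^k=4$. A ball of radius $x\ge\epsilon$ meets at most $2x/\epsilon+2\le4x/\epsilon$ cells, while $|P|\ge1/(2\epsilon)$. This gives the covering bound.
\end{proof}

The adversary below adapts the idea of the lower bounds for the line \cite{BC,CHM}.

\begin{Theorem}
\label{thm:lower}
Fix any metric. Let $D=1$, let all storage rates be equal, and let $\mathcal A$ contain all nonempty sets. Suppose that $\alpha,\beta\ge1$ and that a deterministic online algorithm pays at most $\alpha\,\Net(Y)+\beta\,\Sto(Y)+c_0$ for every sequence of reads and every strategy $Y$, where $c_0$ is a constant. Then $\alpha\beta\ge(\kappa-1)/108$.
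\end{Theorem}
\begin{proof}
Assume $k=\kappa-1\ge1$. Choose the units of cost and time so that Proposition~\ref{prop:line} applies and the storage rate is $1$. The adversary plays rounds of duration $1/(2\beta)$, each divided into $N=4^k$ equal slots.

At the start of slot $i$, for $2^k\le i\le N$, the adversary simulates the algorithm through the slot without requests. Suppose that at some interior time at which the algorithm performs no operation, a server of $P$ is farther than $i/N$ from all copies. Then the adversary issues one read at that server and time. Otherwise it issues nothing in this slot.

The strategy $Y$ keeps a permanent copy at a fixed server of $P$. At the start of each round it copies the object to all of $P$, at cost at most $4$. It retains each additional copy only until the last read at that server in the round. A read in slot $i$ therefore adds at most $i/(2\beta N)$ to $\Sto(Y)$.

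Consider the online cost minus $\beta\,\Sto(Y)$. A slot with a read contributes at least $i/(2N)\ge1/(2i)$. In a slot without a read, the algorithm holds at least $N/(8i)$ copies at almost all times, which contributes at least $1/(16\beta i)$. The permanent copy contributes $-1/2$ per round. Each round thus contributes at least
\[
\sum_{i=2^k}^{4^k}\frac1{16\beta i}-\frac12\ \ge\ \frac{k}{24\beta}-\frac12 .
\]
End the sequence with a read at the permanent copy after the last round. Letting the number of rounds grow gives $4\alpha\ge k/(24\beta)-1/2$. Since $\alpha\ge1$, we obtain $\alpha\beta\ge k/108$.
\end{proof}

\section{Our Online Algorithm and Analysis}
\label{sec:alg}

The algorithm keeps two kinds of copies. The \emph{core} meets the availability requirement. It starts near the recent writers and moves to cheaper and more distant servers when writes are infrequent. The \emph{leases} are temporary copies that serve reads.

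Whether a lease is useful depends on how near and how recent the reads are, and on how cheaply the object can be stored in their vicinity. We combine these three quantities into one distance. For servers $u,v$ and times $s,t$, define
\[
\Delta\big((u,s),(v,t)\big)=\min_{h\in V}\Big\{d(u,h)+d(h,v)+\frac{\mu(h)\,|t-s|}{D}\Big\}.
\]
This is at least $d(u,v)$, equals $d(u,v)$ if $s=t$, and is nondecreasing in $|t-s|$. It also satisfies the triangle inequality: given the minimizers for two consecutive pairs of points, use the one with the lower storage rate for the outer pair. We identify each read with its pair (server, time).

\subsection{Proposed Online Algorithm}

\noindent\textbf{Phases.}
Phase $0$ consists of $D$ dummy writes at one fixed server of $S_0$, at time $0$ and before any operation. Phase $i\ge1$ starts when the last write of phase $i-1$ has been served. It ends with its own $D$-th write or with the last request. Each phase $i\ge1$ contains a request and so has positive duration. Its \emph{anchor} $a$ is a server that minimizes the total distance to the $D$ writes of phase $i-1$.

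\medskip
\noindent\textbf{The core.}
For $j\in\mathbb Z$, let $A_j$ minimize $\mu(A)$ among the sets $A\in\mathcal A$ with $\St(A\cup\{a\})\le2^j$, and put $\theta_j=D2^j/\mu(A_j)$. If there is no such set, put $\theta_j=0$. The sequence $\theta_j$ is nondecreasing, with limits $0$ and $\infty$. When $\theta>0$ time units of the phase have elapsed, the core is the set $A_j$ with $\theta_{j-1}\le\theta<\theta_j$.

If $2^j$ is below the smallest distance, the only candidate for $A_j$ is $\{a\}$. Hence the core changes finitely often and is constant for small $\theta$. That first set is the core from the start of the phase. To \emph{install} a core $A_j$, we copy the object from the nearest copy to $a$ and then along a minimum tree containing $A_j\cup\{a\}$.

\medskip
\noindent\textbf{Leases.}
Let $R$ be the set of reads served so far in the current phase. At time $t$, let $\rho(v)$ be the least radius such that at least $D+1$ reads of $R$ are within $\Delta$-distance $\rho(v)$ of $(v,t)$. If $|R|\le D$, put $\rho(v)=\infty$. Algorithm~\ref{alg} keeps a copy within distance $64\rho(v)$ of every server $v$. It runs once at time $0$, and once at every time at which a request arises, a lease expires or the core changes. If there is a request at that time, the request is served first.

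\begin{algorithm}[ht]
\caption{Reconfiguration at time $t$ ($S$ always denotes the copies currently present)}
\label{alg}
\begin{algorithmic}[1]
\If{a phase starts at $t$}
  \State cancel all leases, set $R\gets\emptyset$, and compute the anchor
\EndIf
\If{a read was served at $t$}
  \State add it to $R$
\EndIf
\If{a phase starts or the core changes at $t$}
  \State install the core
\EndIf
\State $L\gets$ the core together with the servers of the leases that expire after $t$
\While{some server $v$ has $d(v,L)>64\rho(v)$}
  \State choose such a $v$ with the smallest $\rho(v)$
  \State $\sigma\gets\max\{\rho(v),\,d(v,S)/64\}$
  \State $y\gets$ a server of lowest storage rate in $B(v,16\sigma)$
  \State copy the object to $y$ from the nearest server of $S$
  \State open a lease at $y$ that expires at $t+16D\sigma/\mu(y)$, and add $y$ to $L$
\EndWhile
\State delete all copies outside $L$
\end{algorithmic}
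\end{algorithm}

We call $z=(v,t)$ the \emph{center} of the lease and $\sigma$ its \emph{size}. Since $L\subseteq S$, just before the lease is opened we have
\begin{equation}
\label{eq:far}
d(v,L)\ge64\sigma .
\end{equation}
Request times are distinct, so on a given sequence $\rho$ is bounded below by a positive number, and so are the lease durations. By (\ref{eq:far}), each iteration adds a new server to $L$. Hence the algorithm performs finitely many operations. Deletions take place only after the core is installed, so $S\in\mathcal A$ at all times.

Two properties of the algorithm are used in the analysis.

\begin{Proposition}
\label{prop:cover}
Let $S^-$ be the set of copies just before a time $t$ in some phase. If $D+1$ reads of that phase, all earlier than $t$, are within $\Delta$-distance $x$ of $(v,t)$, then $d(v,S^-)\le64x$.
\end{Proposition}
\begin{proof}
Let $t_0<t$ be the time of the last run before $t$. The reads belong to $R$ at $t_0$, and they are within distance $x$ of $(v,t_0)$ by the monotonicity of $\Delta$. That run therefore ended with $d(v,L)\le64x$, and $L=S^-$.
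\end{proof}

\begin{Proposition}
\label{prop:sep}
Suppose that a lease with center $z'$ and size $\sigma'$ is opened before a lease with center $z$ and size $\sigma$ in the same phase. If $\sigma'\le2\sigma$, then $\Delta(z',z)\ge16\sigma'$.
\end{Proposition}
\begin{proof}
Write $z'=(v',t')$ and $z=(v,t)$, and let $y'$ be the server of the earlier lease. Suppose $\Delta(z',z)<16\sigma'$. The minimizer $h$ in the definition of $\Delta$ lies in $B(v',16\sigma')$, so
$\mu(y')(t-t')\le\mu(h)(t-t')<16D\sigma'$.
Thus $y'\in L$ when the later lease is opened. But $d(v,y')<32\sigma'\le64\sigma$, which contradicts (\ref{eq:far}).
\end{proof}

Sections~\ref{sec:alloc} and~\ref{sec:analysis} prove our main result.

\begin{Theorem}
\label{thm:main}
There is an absolute constant $C$ such that, for every instance of the problem in Section~\ref{sec:def} and every strategy $Y$, the cost of Algorithm~\ref{alg} is at most
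\[
C\kappa\,\big(\Net(Y)+D\cdot\St(S_0)\big)+C\,\Sto(Y).
\]
In particular, the algorithm is $O(\min\{\log n,1+\log\delta\})$-competitive on every metric and $O(1)$-competitive on hierarchical networks. There is no additive term if $|S_0|=1$.
\end{Theorem}

\subsection{Preliminaries: Allocation of Online Cost}
\label{sec:alloc}

Fix a strategy $Y$, and make it pay for the dummy writes as well. Put $\Net=\Net(Y)+D\cdot\St(S_0)$ and $\Sto=\Sto(Y)$. For each write, fix a minimum tree along which $Y$ serves it. The writes that end the phases divide the execution of $Y$ into phases. Let $\Lambda_i$ be the total cost of $Y$ in phases $i-1$ and $i$. Then
\begin{equation}
\label{eq:Lambda}
\sum_{i\ge1}\Lambda_i\le2(\Net+\Sto).
\end{equation}

\begin{Proposition}
\label{prop:core}
Let phase $i\ge1$ have anchor $a$ and duration $\theta$, and define $J$ by $\theta_{J-1}\le\theta<\theta_J$. Let $W$ and $W'$ be the writes of phases $i-1$ and $i$. Then
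\[
\sum_{w\in W}d(w,a)\le2\Lambda_i,\qquad
\sum_{w\in W'}d(w,a)\le3\Lambda_i,\qquad
D2^J\le6\Lambda_i .
\]
\end{Proposition}
\begin{proof}
Let $c(w)$ be the cost of write $w$ in $Y$, extended to sets of writes by summation. Let $X$ be the copying cost of $Y$ in the two phases. Take the tree of $w$ together with the edges along which $Y$ copies from then until the end of phase $i$. This graph $G_w$ is connected, has length at most $c(w)+X/D$, and contains every copy that $Y$ holds in that period. Hence any two writes of $W\cup W'$ satisfy
\[
d(w,w')\le c(w)+c(w')+X/D.
\]
By the choice of the anchor,
\[
\sum_{w\in W}d(w,a)\le\frac1D\sum_{w,w'\in W}d(w,w')\le2c(W)+X\le2\Lambda_i .
\]
Since $|W'|\le D$, we also get
\[
\sum_{w'\in W'}d(w',a)\le\frac1D\sum_{w'\in W'}\sum_{w\in W}\big(d(w',w)+d(w,a)\big)
\le c(W)+c(W')+X+2\Lambda_i\le3\Lambda_i .
\]

At some time in phase $i$, the strategy $Y$ holds a set $A\in\mathcal A$ with $\mu(A)\theta\le\Lambda_i$. Every $G_w$ with $w\in W$ contains $A$, so
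\[
D\cdot\St(A\cup\{a\})\le\sum_{w\in W}\big(d(w,a)+c(w)+X/D\big)\le3\Lambda_i .
\]
If $\St(A\cup\{a\})>2^{J-1}$, the third claim follows. Otherwise $A$ is a candidate for $A_{J-1}$, and $D2^{J-1}=\mu(A_{J-1})\theta_{J-1}\le\mu(A)\theta\le\Lambda_i$.
\end{proof}

We allocate the remaining online cost to \emph{items}, which form two families. Each item has a center $z=(v,t)$, a size $\sigma$, a weight $\omega$, and some \emph{witnesses}, which are reads of its phase.
\begin{itemize}
\item Each read with positive online cost is an item. Its center is the read, and its size is its online cost divided by $64$. Its weight is $1$, and it is its own witness.
\item Each lease is an item with the center and size defined above. Its weight is $D$. Its witnesses are $D+1$ reads of $R$ within distance $\rho(v)\le\sigma$ of its center when it is opened.
\end{itemize}
Every core of a phase lies in $B(a,2^J)$. Together with (\ref{eq:far}), this shows that every item of the phase satisfies
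\begin{equation}
\label{eq:anchor}
64\sigma\le d(v,a)+2^J .
\end{equation}

\begin{Proposition}
\label{prop:alloc}
The online cost is at most $57\sum_i\Lambda_i+176\sum\omega\sigma$, where the last sum is over all items.
\end{Proposition}
\begin{proof}
Consider phase $i$. A read item costs $64\sigma$. A lease costs at most $16D\sigma$ in storage. It is copied over a distance of at most $d(v,S)+16\sigma\le80\sigma$, at cost at most $80D\sigma$.

The trees used to install cores have total length at most $2^{J+1}$, so copying along them costs at most $2D2^J$. Copying from an old core to $a$ within the phase costs at most $\sum_{j<J}D2^j=D2^J$. Storing the cores costs at most $\sum_{j\le J}D2^j=2D2^J$. If another phase follows, with anchor $a'$, then reaching $a'$ costs at most $D2^J+D\,d(a,a')$, where
\[
D\,d(a,a')\le\sum_{w\in W'}\big(d(w,a)+d(w,a')\big)\le2\sum_{w\in W'}d(w,a)\le6\Lambda_i .
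\]
The first anchor belongs to $S_0$ and is reached for free.

The core trees and the copying edges of the leases form a connected graph. It contains $a$ and every copy present at a write of the phase. The at most $D$ writes therefore cost at most $3\Lambda_i+2D2^J$, plus $80D\sigma$ for each lease.

In total, each lease accounts for at most $176D\sigma$. The terms not assigned to items sum to at most $8D2^J+9\Lambda_i\le57\Lambda_i$.
\end{proof}

\subsection{Competitive Analysis by Charging}
\label{sec:analysis}

From now on, fix one of the two families, and order its items by when they are served or opened. The \emph{scale} of an item is the power of two $\ell$, with an exponent in $\mathbb Z$, such that
\[
\sigma/512<\ell\le\sigma/256 .
\]
We bound $\sum\omega\ell$ by dividing the items into five types. Primed symbols refer to an item $e'$, and unprimed symbols to an item $e$.

\medskip
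\noindent\textbf{Type-A Items.} The strategy $Y$ pays more than $\ell$ for every witness of the item.

\medskip
For any other item, fix a witness for which $Y$ pays at most $\ell$. Let $s$ be its time, and let $u$ be the server from which $Y$ serves it. If $T$ is the start time of the item's phase, then $T<s\le t$ and
\begin{equation}
\label{eq:near}
d(u,v)\le\Delta\big((u,s),z\big)\le\ell+\sigma\le2\sigma .
\end{equation}
For a read item, moreover, $s=t$ and $d(u,v)\le\ell$. Let $h$ be a server of lowest storage rate in $B(u,6\ell)$, and put $\eta=D\ell/\mu(h)$. The \emph{window} of the item is $[t-\eta,t]$. We say that $Y$ holds a copy at a given time if it does so at some point among the operations of that instant.

\medskip
\noindent\textbf{Type-B Items.} The item is not of Type A, we have $t-\eta\ge T$, and at every time of the window $Y$ holds a copy in $B(u,5\ell)$.

\medskip
For a remaining item of phase $i$, trace the copy at $u$ that serves the witness back to the first write of phase $i-1$. This gives a walk $u=u_0,u_1,\dots,u_q$, called the \emph{lineage}, in which the copy at $u_{g-1}$ was made from the copy at $u_g$. Its steps are distinct copying operations in phases $i-1$ and $i$. From that write until the witness, some server of the lineage always holds a copy. The remaining items are classified as follows.

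\medskip
\noindent\textbf{Type-C Items.} The lineage leaves $B(u,\ell)$.

\medskip
\noindent\textbf{Type-D Items.} The lineage stays in $B(u,\ell)$, and at least half of the writes of phase $i-1$ arise outside $B(u,2\ell)$.

\medskip
\noindent\textbf{Type-E Items.} The lineage stays in $B(u,\ell)$, and more than half of the writes of phase $i-1$ arise inside $B(u,2\ell)$.

\subsubsection{Sparsity of Items}

The next proposition is the key step. It says that the window of an item contains few earlier nearby items, counting all smaller scales together.

\begin{Proposition}
\label{prop:sparse}
Let $e$ be an item not of Type A. Consider the items $e'$ of the same phase, not of Type A and not later than $e$, such that $\ell'\le\ell$ and $d(u',u)\le10\ell$.
\begin{enumerate}
\item[(a)] Those with $t'\ge t-\eta$ have total weight at most $2D$.
\item[(b)] Those with $\ell'=\ell$ and $e'\ne e$ satisfy $t'<s$.
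\end{enumerate}
\end{Proposition}
\begin{proof}
First consider the family of reads. Part (b) holds because $s=t$ and request times are distinct. For an item $e'$ in (a),
\[
\Delta(z',z)\le d(v',h)+d(h,v)+\mu(h)\eta/D\le17\ell+7\ell+\ell=25\ell .
\]
If $D+1$ such items preceded $e$, Proposition~\ref{prop:cover} would bound the online cost of $e$ by $64\cdot25\ell<64\sigma$, a contradiction. So the total weight, including $e$, is at most $D+1\le2D$.

Now consider the family of leases, and let $e'\ne e$. Since $\ell'\le\ell$, we have $\sigma'<2\sigma$. Proposition~\ref{prop:sep} gives $\Delta(z',z)\ge16\sigma'$.

In (b) we also have $\sigma<2\sigma'$. If $s\le t'\le t$, then (\ref{eq:near}) and the monotonicity of $\Delta$ give
\[
\Delta(z',z)\le d(v',u)+\Delta\big((u,t'),z\big)\le2\sigma'+10\ell+2\sigma<7\sigma',
\]
a contradiction.

For (a), we show that no $e'\ne e$ has $t'\ge t-\eta$. For such an item,
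\[
\Delta\big(z',(h,t)\big)\le d(v',h)+\ell\le2\sigma'+17\ell\le2\sigma'+\sigma/8,
\qquad d(h,v)\le6\ell+2\sigma\le17\sigma/8 .
\]
Thus $16\sigma'\le\Delta(z',z)\le2\sigma'+9\sigma/4$, which implies $\sigma'<\sigma/6$.

If $t'=t$, the server of lease $e'$ belongs to $L$ when $e$ is opened. It is within $18\sigma'+9\sigma/4<64\sigma$ of $v$, which contradicts (\ref{eq:far}).

So $t'<t$. The $D+1$ witnesses of $e'$ are earlier than $t$ and lie within $3\sigma'+\sigma/8<5\sigma/8$ of $(h,t)$. By Proposition~\ref{prop:cover}, $d(h,S^-)\le40\sigma$. Since deletions are performed last, $S\supseteq S^-$ when $e$ is opened. Hence $d(v,S)\le43\sigma<64\sigma$, and the definition of the size forces $\sigma=\rho(v)$.

It follows that $\rho(h)\le5\sigma/8<\rho(v)$. The algorithm chose $v$ with the smallest $\rho$, so $h$ did not satisfy the loop condition. Therefore $d(h,L)\le40\sigma$ and $d(v,L)\le43\sigma$, which again contradicts (\ref{eq:far}).
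\end{proof}

\begin{Proposition}
\label{prop:crowd}
Let $\mathcal M$ be a set of items of Types C, D or E with the same phase and the same scale $\ell$, whose servers $u$ are pairwise within distance $4\ell$. Let $\tau\ge T$. Suppose that for every item of $\mathcal M$, we have $\tau\le s$ and $Y$ holds a copy in $B(u,\ell)$ throughout $[\tau,s]$. Then $\mathcal M$ has total weight at most $3D$.
\end{Proposition}
\begin{proof}
Let $e$ be the last item of $\mathcal M$, and let $e'$ be any other item. By Proposition~\ref{prop:sparse}(b), $\tau\le s'\le t'<s$. Hence $Y$ holds a copy in $B(u,\ell)\subseteq B(u',5\ell)$ throughout $[\tau,t']$. Since $e'$ is not of Type B, it follows that $t'-\eta'<\tau$.

In particular, the window of the second last item contains the times of all items of $\mathcal M\setminus\{e\}$. By Proposition~\ref{prop:sparse}(a), these have total weight at most $2D$. The item $e$ adds at most $D$.
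\end{proof}

We also need to spread a charge along a walk so that no step is overcharged by the different scales. With $p=1+1/\kappa$, define $\phi_\ell(x)=\ell\cdot\min\{1,(x/\ell)^p\}$.

\begin{Proposition}
\label{prop:phi}
If a walk has step lengths $d_1,\dots,d_q$ and its endpoints are more than $\ell$ apart, then $\sum_g\phi_\ell(d_g)\ge\ell/16$. For every $x\ge0$, the sum of $\phi_\ell(x)$ over all scales $\ell$ is at most $4\kappa x$.
\end{Proposition}
\begin{proof}
The first claim is immediate if some $d_g\ge\ell$. Otherwise it follows from (\ref{eq:kappa}), which gives $\sum_g d_g^p\ge(\ell/4)^p\ge\ell^p/16$.

For the second claim, the scales $\ell\le x$ contribute at most $2x$. A scale $\ell>x$ contributes $x(x/\ell)^{1/\kappa}$. These terms sum to at most $x/(1-2^{-1/\kappa})\le2\kappa x$.
\end{proof}

\subsubsection{Charging the Five Types}

\noindent\textbf{Type-A Case.}
A read is a witness of at most one item of each scale. This is clear for the family of reads. Two leases of the same scale with a common witness would have $\Delta(z',z)\le\sigma'+\sigma<3\sigma'$, contrary to Proposition~\ref{prop:sep}.

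Let each Type-A item charge $\ell$ to each of its witnesses, of which there are at least $\omega$. A read for which $Y$ pays $x$ receives distinct powers of two below $x$, whose sum is at most $2x$. Hence
\begin{equation}
\label{eq:A}
\sum_{\text{Type A}}\omega\ell\le2\,\Net .
\end{equation}

\noindent\textbf{Type-B Case.}
Spread $\omega\ell$ uniformly over $[t-\eta,t-\eta/2)$, the first half of the window. At each time, charge it to a copy $y$ that $Y$ holds in $B(u,5\ell)$. The rate of this charge is $2\omega\mu(h)/D\le2\omega\mu(y)/D$.

Fix a time $\tau$ and a copy $y$. The items that charge $y$ at $\tau$ belong to one phase, since each has $T\le\tau<t$. Divide them into four classes according to $\log_2\ell$ modulo $4$. In one class, let $e$ be the last item among those of the largest scale.

Every item $e'$ of the class has $d(u',u)\le10\ell$ and $t'>\tau\ge t-\eta$. We claim that $e'$ is not later than $e$. If $\ell'=\ell$, this holds by the choice of $e$. Otherwise $\ell'\le\ell/16$, so
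\[
B(u',6\ell')\subseteq B(y,11\ell')\subseteq B(u,6\ell).
\]
Thus $\mu(h')\ge\mu(h)$ and $\eta'\le\eta/16$, which gives $t'\le\tau+\eta'<t$.

By Proposition~\ref{prop:sparse}(a), the class has total weight at most $2D$. It therefore charges $y$ at rate at most $4\mu(y)$. Summing over the four classes and all copies, and integrating over time, we obtain
\begin{equation}
\label{eq:B}
\sum_{\text{Type B}}\omega\ell\le16\,\Sto .
\end{equation}

\noindent\textbf{Type-C Case.}
Cut the lineage at its first server outside $B(u,\ell)$. Charge $16\omega\phi_\ell(x)$ to each step of length $x$ on the resulting walk. By Proposition~\ref{prop:phi}, these charges sum to at least $\omega\ell$.

Fix a copying operation of $Y$, performed at time $\tau_0$ over distance $x$. If an item charges it, then its destination lies in $B(u,\ell)$, and $Y$ holds a copy in $B(u,\ell)$ throughout $[\tau_0,s]$. Proposition~\ref{prop:crowd}, with $\tau=\max\{\tau_0,T\}$, shows that the items of one phase and one scale that charge it have weight at most $3D$.

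Only two phases can charge the operation. Its total charge is thus at most $96D\sum_\ell\phi_\ell(x)\le384\kappa Dx$, and $Y$ pays $Dx$ for it. Hence
\begin{equation}
\label{eq:C}
\sum_{\text{Type C}}\omega\ell\le384\kappa\,\Net .
\end{equation}

\noindent\textbf{Type-D Case.}
Consider a write of phase $i-1$ that arises outside $B(u,2\ell)$. Its tree contains a path from a server of the lineage to the writer. Cut this path at its first server outside $B(u,2\ell)$. Since the path starts in $B(u,\ell)$, its endpoints are then more than $\ell$ apart. Charge $32\omega\phi_\ell(x)/D$ to each of its edges of length $x$. There are at least $D/2$ such writes, so the charges sum to at least $\omega\ell$.

Fix an edge of length $x$ in the tree of one write, and fix a direction along it. All items that charge the edge in this direction belong to the next phase, and the tail of the edge lies in each of their balls $B(u,2\ell)$. By Proposition~\ref{prop:crowd} with $\tau=T$, those of one scale have weight at most $3D$. Over both directions and all scales, the edge receives at most $192\sum_\ell\phi_\ell(x)\le768\kappa x$. Hence
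\begin{equation}
\label{eq:D}
\sum_{\text{Type D}}\omega\ell\le768\kappa\,\Net .
\end{equation}

\noindent\textbf{Type-E Case.}
For two Type-E items of phase $i$ and scale $\ell$, the balls $B(u,2\ell)$ contain a common write. By Proposition~\ref{prop:crowd} with $\tau=T$, these items have total weight at most $3D$.

More than $D/2$ writes of phase $i-1$ lie in $B(u,2\ell)$. By Proposition~\ref{prop:core}, one of them is within $4\Lambda_i/D$ of the anchor. Using (\ref{eq:anchor}), (\ref{eq:near}) and Proposition~\ref{prop:core} again,
\[
64\sigma\le d(v,a)+2^J\le2\sigma+2\ell+10\Lambda_i/D .
\]
In particular $\ell\le\Lambda_i/D$. The scales up to this value sum to at most $2\Lambda_i/D$, so phase $i$ contributes at most $6\Lambda_i$. By (\ref{eq:Lambda}),
\begin{equation}
\label{eq:E}
\sum_{\text{Type E}}\omega\ell\le12(\Net+\Sto).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
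Add (\ref{eq:A})--(\ref{eq:E}) and use $\kappa\ge1$. Each of the two families satisfies
\[
\sum\omega\sigma\le512\sum\omega\ell\le512\,\big(1166\kappa\,\Net+28\,\Sto\big).
\]
Proposition~\ref{prop:alloc} and (\ref{eq:Lambda}) now give the stated bound. The competitive ratios follow from Proposition~\ref{prop:kappa}, and $\St(S_0)=0$ if $|S_0|=1$.
\end{proof}

\subsection{Tightness}
\label{sec:tight}

The ratio $O(\log n)$ cannot be improved, even with randomization. File allocation is our problem with no storage cost and with all nonempty sets allowed. For infinitely many $n$, there are $n$-point metrics on which every randomized online file allocation algorithm has ratio $\Omega(\log n)$ \cite{BFR,IW}. Give all servers storage rate $1$, and present the $i$-th request at time $1-2^{-i}$. Every strategy then pays less than $n$ for storage, which is absorbed in the additive constant. So the same lower bound holds for our problem.

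The finer guarantee is tight on each individual metric, in the worst case over the other parameters. By Theorem~\ref{thm:lower}, a deterministic algorithm with a constant factor on storage cost must have a factor $\Omega(\kappa)$ on network cost.

Finally, put $\alpha=\beta$ in Theorem~\ref{thm:lower}. The best deterministic competitive ratio on a given metric, in the worst case over $\mu$, $D$ and $\mathcal A$, then lies between $\Omega(\sqrt\kappa)$ and $O(\kappa)$. It is therefore bounded on a class of metrics exactly when $\kappa$ is bounded, and in that case Algorithm~\ref{alg} has a bounded ratio.

\section{Concluding Remarks}

For metric transfer costs, adding arbitrary fixed storage rates and a monotone availability requirement to file allocation leaves its optimal competitive ratio at $\Theta(\log n)$. The logarithmic factor is needed only on the network cost, and it disappears on hierarchical networks.

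Our constants are large, so the result does not improve the ratio $3$ of \cite{ZTLC} in their special case. We also make no claim about running time. If one copy suffices, the core is simply a cheapest server in a ball around the anchor, but for a general requirement it can be NP-hard to find. We have not determined the exact order of the ordinary competitive ratio on each metric. It would also be interesting to treat writes that are billed separately for each copy rather than along a tree.

\end{document}
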